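# Network-aware Recommendation on Undirected Networks from Polylogarithmically Many Rounds of Clicks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To balance engagement against polarization, a recommender system must learn how its $n$ users influence one another. Sensitivity estimation under persistent excitation takes at least $n$ rounds. We show that $O(\log^{10}n)$ rounds, each yielding one click bit per user, suffice to predict the steady state of every recommendation vector to any fixed average accuracy. Minimizing the learned cost gives a globally near-optimal recommendation, although we do not claim that this last step is computationally efficient. The network may be any weighted undirected graph whose normalized degrees are known and at least a constant times their average. The opinion dynamics are unknown, nonlinear, strictly monotone, contractive and analytic. The clicking behaviour is Lipschitz and unknown, except for one increasing analytic calibration curve per user. We also prove that $\Omega(\log n)$ rounds are necessary. If the network is directed, the degrees are hidden, or exploration is open-loop, then $\Omega(n)$ rounds are necessary, even for Friedkin–Johnsen dynamics with known user parameters.

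## I. Introduction

A recommendation changes the opinion of its recipient and then the opinions of that user's contacts. Chandrasekaran, De Pasquale, Belgioioso and Dörfler [1] asked for a controller that uses clicks to bring this process to the steady state with the best trade-off between engagement and polarization. Their design estimates opinions with a pre-trained neural network and the $n\times n$ sensitivity matrix with a Kalman filter. It guarantees stationarity up to an error floor, and its excitation condition requires $n$ linearly independent input increments.

A platform, however, has far more users than it has interactions with any one of them. The question is therefore whether network-aware recommendation is possible in far fewer than $n$ rounds. Dense networks suggest that it is not. If a user averages over order $n$ contacts, a random perturbation of their recommendations moves that user by order $n^{-1/2}$, whereas a click has noise of order one. We show that feedback removes this obstacle when influence is reciprocal.

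### Related Work

**Recommender systems.** Closed-loop models of recommendation are studied in [2]–[4]; see [5] for an overview. We take the click model and the objective from [1].

**Learning under network interference.** The bandit algorithms in [6], [7] exploit sparsity. With linear outcomes and at most $d$ unknown influences per user, [7] obtains regret $\tilde O(n(dN)^{2/3})$ in $N$ rounds, which is informative for $N\gg d^2$. The network discovery procedure analysed in [8] treats the nodes of an undirected graph one at a time.

**Learning from matrix–vector products.** The closest positive result is due to Jambulapati, Shiragur and Sidford [9], who spectrally approximate a Laplacian from polylogarithmically many *exact* products. Our inputs are bounded entrywise, and each output is one noisy bit produced by an unknown nonlinear system.

We borrow several ideas. Noisy power iteration is analysed in [10], and power iteration on a physical plant appears in [11]. Improving a model through violated tests goes back to [12], with an entropy potential in [13]. Deleting a few vertices to control an operator norm is used in [14]. Our lower bounds adapt the information recursion of [15] and the coordinate-flipping argument of [16].

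*Table I. Requirements of related methods.*

| Method | Network | Observations | Experiments |
|---|---|---|---|
| [1] | general | clicks, training opinions | at least $n$ |
| [7] | $d$-sparse rows | noisy linear outcomes | polynomial in $d$ |
| [8], discovery phase | undirected | noisy outcomes | at least $n$ |
| [9] | undirected | exact products | polylog $n$ |
| This work | undirected, known degrees | calibrated clicks | polylog $n$ |

### Contributions

Under Assumptions 1–3 below, we obtain two positive results, and we complement them with lower bounds.

1. We learn the network in cut norm in polylogarithmically many rounds (Theorem 1). No sparsity, low rank, community structure or spectral gap is assumed. The main new ingredient is a power iteration that withdraws users before their inputs saturate, together with a growth inequality for nested projections.
2. We predict opinions and click rates uniformly over all recommendations (Theorem 2). This solves the steady-state problem of [1] for our class of systems, globally and to any accuracy (Corollary 1).
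3. We show that feedback, reciprocity and knowledge of the degrees are each necessary for a number of rounds sublinear in $n$ (Theorem 3).

### Outline

Section II states the problem. Section III presents the design and its guarantees, and Section IV gives the lower bounds. Section V concludes. Proofs are in the Appendix.

### Notations and Preliminaries

Throughout, $a\in(0,1/2]$ is a known constant and $n\ge2$. Constants $c,C>0$ and $O(\cdot)$ depend only on $a$. A function on a real cube is *regular* if it extends holomorphically, with modulus at most $1/a$, to the points whose coordinates are within distance $a$ of $[-1,1]$. A variable $\xi$ is *$\nu$-sub-Gaussian* if $\mathbb Ee^{t\xi}\le e^{\nu^2t^2/2}$ for all real $t$.

For a positive probability vector $\mu$, let $\|\cdot\|_{1,\mu}$ and $\|\cdot\|_{2,\mu}$ be the $L^1(\mu)$ and $L^2(\mu)$ norms, or the induced operator norms. For matrices, define
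$$\langle X,Z\rangle_\mu=\sum_{i,j}\mu_iX_{ij}Z_{ij},\qquad \|X\|_\square=\max_{\|v\|_\infty\le1}\|Xv\|_{1,\mu}.$$
We call the latter the *cut norm*. Two standard facts will be used.

**Lemma 1 (M. Riesz's interpolation formula [17, Ch. X]).** *Let $r>0$ and $D\in\mathbb N$. For $k\in[2D]$, put*
$$\vartheta_k=\frac{(2k-1)\pi}{2D},\qquad \alpha_k=r\sin\vartheta_k,\qquad \lambda_k=\frac{(-1)^{k+1}}{4rD\sin^2(\vartheta_k/2)}.$$
*Then $\sum_k|\lambda_k|=D/r$, and $P'(0)=\sum_k\lambda_kP(\alpha_k)$ for every polynomial $P$ of degree at most $D$.*

**Lemma 2 (Entropic regret bound [18, Thm. 2.11]).** *Let $\mathcal K$ be a compact convex set of probability vectors on which $\mathrm{KL}(\cdot\|Q^0)\le L$. For any vectors $Z^1,\dots,Z^J$ with entries in $[-1,1]$, let*
$$Q^j=\arg\max_{Q\in\mathcal K}\Big\{\sqrt{L/J}\sum_{l<j}\langle Q,Z^l\rangle-\mathrm{KL}(Q\|Q^0)\Big\}.$$
*Then $\sum_j\langle Q-Q^j,Z^j\rangle\le2\sqrt{LJ}$ for every $Q\in\mathcal K$.*

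## II. Problem Setup

### A. Social Network Modelling

In round $k$, the users hold opinions $x^k\in[-1,1]^n$ and are shown positions $p^k\in[-1,1]^n$. Clicks and opinions obey
$$c_i^k\sim\mathrm{Bernoulli}\big(g_i(p_i^k,x_i^k)\big),\qquad x_i^{k+1}=f_i\big((Ax^k)_i,\,p_i^k\big).\tag{1}$$
Clicks are conditionally independent given the past and $p^k$. The initial state is arbitrary and unknown. Constant prejudices are absorbed into $f_i$.

**Assumption 1 (Reciprocity).** The unknown matrix $A$ is row-stochastic and satisfies $\mu_iA_{ij}=\mu_jA_{ji}$ for a known probability vector $\mu$ with $\mu_i\ge a/n$.

Thus $A$ is the averaging matrix of a weighted undirected graph, with loops allowed, and $\mu$ lists its normalized degrees. Hubs are permitted. If $A$ is symmetric, one takes $\mu$ uniform and needs no further information about the graph.

**Assumption 2 (Opinion dynamics).** Each unknown map $f_i:[-1,1]^2\to[-1,1]$, with arguments $(z,p)$, is regular and satisfies $a\le\partial_zf_i\le1-a$ and $a\le\partial_pf_i\le1$.

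The dynamics then contract by the factor $1-a$ in the maximum norm. Each constant input $p$ has a unique steady state $h(p)$. The map $h$ preserves the coordinatewise order and is $(1/a)$-Lipschitz in the maximum norm.

**Assumption 3 (Clicking behaviour).** Each $g_i$ is $(1/a)$-Lipschitz in each argument. The calibration curve $q_i(x)=g_i(1,x)-g_i(-1,x)$ is known and regular, with $q_i'\ge a$. Otherwise $g_i$ is unknown.

**Example 1.** The extended Friedkin–Johnsen model of [1],
$$x^{k+1}=(I-\Gamma_p-\Gamma_d)Ax^k+\Gamma_pp^k+\Gamma_dd,$$
satisfies Assumption 2 when the diagonal entries of $\Gamma_p$ and $I-\Gamma_p-\Gamma_d$ are at least $a$. Both clicking behaviours used in [1], namely $\frac12+\frac12px$ and $\frac12+\frac12e^{-4(x-p)^2}$, satisfy Assumption 3 for a small absolute constant $a$.

**Remark 1.** Some anchor for the opinion scale is needed. Translating all opinions, and compensating in $f_i$ and $g_i$, changes polarization without changing the clicks. In [1] the anchor is a training set of opinions. If $q_i$ is unavailable, our proofs also apply with conditionally independent $\pm1$ ratings of mean $x_i$ in place of click differences during learning.

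### B. Problem Formulation

For $\gamma\ge0$ and a known 4-Lipschitz penalty $s$, such as $s(x)=x^2$ or the dead-zone penalty of [1], the cost per user is
$$\varphi(p,x)=\frac1n\sum_i\big[-g_i(p_i,x_i)+\gamma s(x_i)\big].$$
Let $\Phi(p)=\varphi(p,h(p))$ and $\Phi^*=\min_{p\in[-1,1]^n}\Phi(p)$. In general $\Phi$ is non-convex.

**Problem 1.** Observing only the clicks along one trajectory of (1), find $p$ with $\Phi(p)-\Phi^*$ below a prescribed tolerance in as few rounds as possible.

## III. Recommender System Design

Fix an accuracy $\varepsilon\in(0,1/2)$ and a failure probability $\rho\in(0,1/2)$. Set
$$\ell=\log\frac{n}{\varepsilon\rho},\qquad\theta=c\varepsilon,$$
with $c$ sufficiently small. The design has three levels. Level I turns clicks into noisy products with $A$, Level II learns $A$, and Level III learns the individual responses.

### A. Level I: From Clicks to Linear Measurements

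A *target* is a state reached from some steady state $h(\bar p)$ by at most two specified inputs. An *experiment* holds $\bar p$ for $\tau$ rounds, applies those inputs, and then shows a test vector and records the clicks. At the test, the state is within $2(1-a)^\tau$ of the target, whatever the starting state. No physical reset is required.

**Lemma 3 (Reading a target).** *Let $x$ be a target, $p$ a test vector and $\delta,\rho'\in(0,1/2)$. With probability at least $1-\rho'$, all values $x_i$ and $g_i(p_i,x_i)$ can be estimated within $\delta$ in $O(\delta^{-2}\log(1/\delta)\log(n/\rho'))$ rounds.*

Level II amplifies its measurements by a power of $n$, so we must remove the nonlinearity almost exactly. Analyticity makes this inexpensive.

**Lemma 4 (Product oracle).** *Let $\delta,\nu,\beta\in(0,1/2)$. After a calibration of $O(\ell\delta^{-5})$ rounds, which succeeds with probability at least $1-\rho/4$, there is a fixed matrix $B$ with $|B_{ij}-A_{ij}|\le\delta A_{ij}$ and the following property. For any adaptively chosen $u\in[-1,1]^n$, one can obtain*
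$$\mathrm{Prod}(u)=Bu+\xi+e,\qquad\|e\|_\infty\le\beta,$$
*in $O(\nu^{-2}\log^3(1/\beta))$ rounds. Given the past, the entries of $\xi$ are independent and $\nu$-sub-Gaussian.*

Both lemmas are proved in Appendix A.

### B. Level II: Network Learning

Let $\mathcal M$ be the set of row-stochastic matrices with $\mu_iM_{ij}=\mu_jM_{ji}$. Its members are non-expansive in $L^1(\mu)$, $L^2(\mu)$ and $L^\infty$.

Given a model $M\in\mathcal M$, we look for its errors by feeding the measured prediction error back with high gain. This amplifies signals far below the click noise. An error confined to a few users, however, may saturate their inputs before a population-wide error becomes visible. We therefore withdraw each user whose error becomes large and record the input responsible. The next inequality shows that withdrawals cannot conceal an instability among the remaining users.

**Lemma 5 (Growth through nested projections).** *Let $P_0,\dots,P_T$ be orthogonal projections with decreasing ranges in a Euclidean space. Let $E$ be self-adjoint, $\|F-E\|\le\delta$, and $\Lambda=\|P_TEP_T\|>2T\delta$. Then*
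$$\|P_TFP_{T-1}F\cdots FP_0\|\ge(\Lambda-2T\delta)^T.$$

*Proof.* See Appendix B.

For a sufficiently large constant $C_1$, set
$$K=\frac4\theta,\qquad T=\big\lceil\log_2(34K\sqrt{n/a})\big\rceil,\qquad U=C_1K\sqrt\ell,\qquad R=\lceil C_1\ell\rceil,$$
$$L=\log\frac na,\qquad J=\Big\lceil\frac{256U^2L}{\theta^2}\Big\rceil.$$
Use Lemma 4 with
$$\delta=\min\Big\{\frac\theta{4T},\frac1{4U}\Big\},\qquad\nu=U^{-2},\qquad\beta=\frac1{8UT(3K)^{T+1}}.\tag{2}$$
Below, $P_t$ is the coordinate projection onto $S_t$.

**Algorithm 1: Audit($M$).** Set $S_0=[n]$ and $Z=0$. For $t=0,\dots,T-1$:

1. Perform $R$ runs of the following recursion, each from the beginning and with fresh independent $w_m\sim\mathcal N(0,I)$:
$$u_0=w_0,\qquad y_m=U\,\mathrm{Prod}(u_m/U)-Mu_m,\qquad u_{m+1}=P_{m+1}(Ky_m+w_{m+1}).$$
Each run stops at $(u_t,y_t)$. Declare failure if some $\|u_m\|_\infty>U$.
2. For each $i\in S_t$ with $|y_{t,i}|>1$ in some run, take the first such run and set row $i$ of $Z$ to $\operatorname{sign}(y_{t,i})\,u_t^\top/U$.
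3. Remove these users from $S_t$ to obtain $S_{t+1}$.

Return $Z$.

Restarting the runs ensures that the projections are fixed before the noise on which they act is drawn.

**Lemma 6 (Audit guarantee).** *Suppose calibration succeeded. For any $M\in\mathcal M$, with conditional probability at least $1-\rho/(4J)$, Algorithm 1 returns $Z\in[-1,1]^{n\times n}$ such that*
$$\|A-M\|_\square\le\theta+8U\langle A-M,Z\rangle_\mu.$$

*Proof.* See Appendix C.

For $j=1,\dots,J$, solve the convex program
$$M^j=\arg\max_{M\in\mathcal M}\Big\{\sqrt{L/J}\sum_{l<j}\langle M,Z^l\rangle_\mu-\sum_{i,k}\mu_iM_{ik}\log\frac{M_{ik}}{\mu_k}\Big\}\tag{3}$$
and set $Z^j=\mathrm{Audit}(M^j)$. The network estimate is $\hat A=J^{-1}\sum_jM^j\in\mathcal M$.

### C. Level III: Individual Responses and Optimization

Let $\mathcal G\subset[-1,1]$ be a grid of $O(1/\theta)$ points, with gaps at most $\theta$, containing $\pm1$. For $\omega\in\mathcal G$, put $X^\omega=h(\omega\mathbf1)$. For all $\omega,t\in\mathcal G$, use Lemma 3 to obtain estimates
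$$\hat X_i^\omega\approx X_i^\omega,\qquad\hat f_i^{\omega,t}\approx f_i((AX^\omega)_i,t),\qquad\hat g_i^{\omega,t}\approx g_i(t,X_i^\omega),$$
with accuracy $\theta$ and total failure probability at most $\rho/2$. Extend them by
$$\hat f_i(z,p)=\operatorname{clip}_{[-1,1]}\min_{\omega,t}\Big\{\hat f_i^{\omega,t}+(1-a)\big|z-(\hat A\hat X^\omega)_i\big|+|p-t|\Big\},$$
$$\hat g_i(p,x)=\min_{\omega,t}\Big\{\hat g_i^{\omega,t}+\frac{|x-\hat X_i^\omega|+|p-t|}{a}\Big\}.$$
Let $\hat h(p)$ be the unique fixed point of the contraction $x\mapsto(\hat f_i((\hat Ax)_i,p_i))_i$. Define $\hat\Phi$ as $\Phi$, with $\hat g,\hat h$ in place of $g,h$. The recommender finally holds a minimizer $\hat p$ of the continuous function $\hat\Phi$.

### D. Closed-loop Guarantees

**Theorem 1 (Network estimate).** *Under Assumptions 1–3, Levels I and II use at most $C\ell^{10}\varepsilon^{-9}$ rounds. With probability at least $1-\rho/2$, they return $\hat A$ with $\|A-\hat A\|_\square\le2\theta$.*

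*Proof.* See Appendix D.

**Theorem 2 (Uniform prediction).** *Under Assumptions 1–3, the three levels use at most*
$$C\,\varepsilon^{-9}\log^{10}\frac n{\varepsilon\rho}$$
*rounds. With probability at least $1-\rho$, simultaneously for all $p\in[-1,1]^n$,*
$$\frac1n\sum_i\Big(\big|\hat h_i(p)-h_i(p)\big|+\big|\hat g_i(p_i,\hat h_i(p))-g_i(p_i,h_i(p))\big|\Big)\le\varepsilon.$$

**Corollary 1 (Global optimality).** *On the event of Theorem 2, for every choice of $\gamma$ and $s$,*
$$\Phi(\hat p)-\Phi^*\le2(1+4\gamma)\varepsilon.$$
*For a given horizon $N\ge3$, the parameters can be chosen so that, learning and transients included,*
$$\mathbb E\Big[\frac1N\sum_{k<N}\varphi(p^k,x^k)\Big]-\Phi^*\le C(1+\gamma)\frac{\log(nN)}{N^{1/10}}.$$

Both statements are proved in Appendix E. In particular, one learning phase serves every trade-off between engagement and polarization.

**Remark 2.** These bounds count interactions with users. Building the model requires only the convex programs (3) and elementary operations. Minimizing $\hat\Phi$ requires no further data, but we give no polynomial-time method for it. An approximate minimizer adds its optimization error to the bound. The exponents are not optimized, and the improvement over $n$ rounds is asymptotic.

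## IV. Fundamental Limits

Consider the Friedkin–Johnsen population
$$x^{k+1}=\tfrac12Ax^k+\tfrac3{16}p^k,\quad x^0=0,\quad g_i(p,x)=\tfrac12+\tfrac12px,\quad s(x)=x^2,\quad\gamma=1.\tag{4}$$
It satisfies Assumptions 2 and 3 with $a=1/8$, and only $A$ is unknown. A possibly randomized policy observes $N$ rounds and then outputs $p^N$. Its exploration is *open-loop* if $p^0,\dots,p^{N-1}$ do not depend on the clicks.

**Theorem 3 (Lower bounds).** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$ divisible by 8. In each of the four settings below, every policy for (4) has $\mathbb E\Phi(p^N)-\Phi^*\ge c_0$ for some admissible $A$:*

1. *$A$ is symmetric and stochastic, and $N\le c_0\log n$.*
2. *$A$ is symmetric and stochastic, exploration is open-loop, and $N\le c_0n$.*
3. *$A$ is doubly stochastic but may be asymmetric, and $N\le c_0n$.*
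4. *$A$ satisfies Assumption 1, except that $\mu$ is not disclosed, and $N\le c_0n$.*

*Proof.* See Appendix F.

At a fixed small accuracy, the complexity of Problem 1 thus lies between orders $\log n$ and $\log^{10}n$. Setting 2 shows that no choice of open-loop dither achieves a polylogarithmic bound. Setting 3 shows that giving all users the same total influence is no substitute for reciprocity.

## V. Conclusion

Under Assumptions 1–3, polylogarithmically many rounds of clicks determine a globally near-optimal recommendation, even on dense networks. Without feedback, reciprocity or knowledge of the degrees, linearly many rounds can be necessary. We have not determined the optimal power of $\log n$, nor whether finite smoothness can replace analyticity.

## Appendix

### A. Proofs of Lemmas 3 and 4

For Lemma 3, take $\tau=C\log(1/\delta)$ and repeat the experiment with test vectors $p$, $\mathbf1$ and $-\mathbf1$. The inputs are fixed in advance, so the states are deterministic and the clicks are independent, given the past. By Hoeffding's inequality, $C\delta^{-2}\log(n/\rho')$ repetitions estimate all $g_i(p_i,x_i)$ and $q_i(x_i)$ within $a\delta$. Project the latter estimate onto the range of $q_i$ and apply the $(1/a)$-Lipschitz inverse of $q_i$. This proves Lemma 3.

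For Lemma 4, put $x^*=h(0)$, $z^*=Ax^*$, and
$$b_j=\partial_pf_j(z_j^*,0)\in[a,1],\qquad\kappa_i=q_i'(x_i^*)\,\partial_zf_i(z_i^*,0)\ge a^2.$$

*Input gains.* Cauchy's estimates bound the second derivatives of $f_j$. Read the targets $x^*$ and $(f_j(z_j^*,t))_j$, where $t=c\delta$, to accuracy $t^2$. For small $c$, the difference quotients, clipped to $[a,1]$, give $\hat b_j$ with $|b_j/\hat b_j-1|\le\delta/10$. This takes $O(\ell\delta^{-5})$ rounds, with failure probability at most $\rho/8$.

*Linearization.* Starting from $x^*$, apply the input $(\alpha u_j/\hat b_j)_j$ and then the input $0$. At the resulting target, the expected click difference between the tests $\mathbf1$ and $-\mathbf1$ is
$$Y_i(\alpha)=q_i\Big(f_i\Big(\sum_jA_{ij}f_j(z_j^*,\alpha u_j/\hat b_j),\,0\Big)\Big),$$
and
$$Y_i'(0)=\kappa_i\sum_jA_{ij}\frac{b_j}{\hat b_j}u_j.$$
By Cauchy's estimates and stochasticity of $A$, there is $r=r(a)\in(0,a]$ such that every argument in this composition moves by at most $a/2$ for complex $|\alpha|\le2r$. Hence $Y_i$ is holomorphic and bounded by $1/a$ on that disc. Its Taylor polynomial of degree $D$ has error at most $2^{-D}/a$ on $[-r,r]$, where the inputs are admissible. With $W=D/r$, Lemma 1 gives
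$$\Big|Y_i'(0)-\sum_k\lambda_kY_i(\alpha_k)\Big|\le W2^{-D}/a.$$

Estimate $Y_i(\alpha_k)$ by averaging $N_k=\lceil|\lambda_k|W/\nu^2\rceil$ click differences, and form the weighted sum. The centred errors are independent across users. They are $\nu$-sub-Gaussian because $\sum_k\lambda_k^2/N_k\le\nu^2$. The bias is at most $CW(2^{-D}+(1-a)^\tau)$, which is below $\beta$ for suitable $D,\tau=O(\log(1/\beta))$. The number of rounds is
$$O\big(\tau(D+W^2/\nu^2)\big)=O\big(\nu^{-2}\log^3(1/\beta)\big).$$

*Output gains.* Apply this estimator once to $u=\mathbf1$, with noise parameter $c\delta/\sqrt\ell$ and bias $c\delta$. Since $A\mathbf1=\mathbf1$, it yields $\hat\kappa_i$ with $|\hat\kappa_i/\kappa_i-1|\le\delta/5$ for all $i$, except with probability $\rho/8$. This also takes $O(\ell\delta^{-5})$ rounds.

Define Prod by dividing output $i$ of the estimator by $\hat\kappa_i\ge a^2/2$, and adjust $\nu,\beta$ by constant factors. Then $B_{ij}=(\kappa_i/\hat\kappa_i)A_{ij}(b_j/\hat b_j)$ has the required property. ∎

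### B. Proof of Lemma 5

Choose a unit vector $v_T$ in the range of $P_T$ with $\|P_TEv_T\|=\Lambda$. Working backwards, define
$$v_{t-1}=P_{t-1}F^*v_t,\qquad r_t=\|v_{t-1}\|/\|v_t\|.$$
Nesting gives $r_T\ge\|P_TF^*v_T\|\ge\Lambda-\delta$.

For $t\ge2$, the vector $v_t$ lies in the range of $P_{t-2}$. Since $\|F-F^*\|\le2\delta$,
$$\begin{aligned}\|v_{t-1}\|^2=\langle Fv_{t-1},v_t\rangle&\le\langle F^*v_{t-1},v_t\rangle+2\delta\|v_{t-1}\|\|v_t\|\\&=\langle v_{t-2},v_t\rangle+2\delta\|v_{t-1}\|\|v_t\|.\end{aligned}$$
Cauchy–Schwarz yields $r_{t-1}\ge r_t-2\delta$. By backward induction, all the vectors are nonzero and all ratios are at least $\Lambda-2T\delta$. Finally, $v_0$ is the image of $v_T$ under the adjoint of the stated product. ∎

### C. Proof of Lemma 6

Put $E=A-M$ and $F=B-M$. Then $E$ is self-adjoint in $L^2(\mu)$ and $\|F\|_\infty\le3$. The entrywise bound in Lemma 4 gives $\|F-E\|\le\delta$ in both $L^2(\mu)$ and $L^\infty$. We have
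$$y_m=Fu_m+\xi_m+e_m,$$
where $\|e_m\|_\infty\le U\beta$ and the entries of $\xi_m$ are conditionally independent and $(1/U)$-sub-Gaussian. For the analysis only, if $\|u_m\|_\infty>U$, continue with $\xi_m=e_m=0$. Step 3 shows that this case is unlikely.

**Step 1: comparison with a Gaussian recursion.** Condition on everything before a given run, so that its projections are fixed. Let $\bar u_m$ be the iterates with the same $w_m$ but without $\xi$ and $e$. Write $\Pi_{m,j}=P_m(KF)P_{m-1}\cdots(KF)P_j$, with $\Pi_{m,m}=P_m$. Then
$$\bar u_m=\sum_{j=0}^m\Pi_{m,j}w_j,\qquad u_m-\bar u_m=K\sum_{j=1}^m\Pi_{m,j}(\xi_{j-1}+e_{j-1}).$$
Fix $v$ with $\sum_i|v_i|\le3$, and let $\sigma^2=\sum_j\|\Pi_{m,j}^\top v\|_2^2$ be the variance of $v^\top\bar u_m$. Iterating the conditional sub-Gaussian bound gives
$$v^\top u_m=G+\Xi+\zeta,\tag{5}$$
where $G\sim\mathcal N(0,\sigma^2)$ and the martingale sum $\Xi$ is $(K\sigma/U)$-sub-Gaussian. By (2),
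$$|\zeta|\le3KT(3K)^TU\beta=1/8.$$
We do not need $G$ and $\Xi$ to be independent.

**Step 2: users with large variance are removed.** At stage $t$, take $v^\top$ to be row $i$ of $F$, and denote the standard deviation in (5), for $m=t$, by $\sigma_{t,i}$. It is the same in all $R$ runs of that stage.

Suppose $\sigma=\sigma_{t,i}>16$. If $|y_{t,i}|\le1$, then either $|G|\le\sigma/4$ or $|\Xi+\xi_{t,i}|\ge\sigma/8$. The first event has probability at most $1/5$. By Chebyshev's inequality, the second has probability at most $128K^2/U^2\le1/8$ when $C_1\ge32$. Thus $i$ survives all $R$ runs with probability at most $2^{-R}$.

Outside these events, every $i\in S_{t+1}$ has $\sigma_{t,i}\le16$. Consequently
$$\operatorname{Var}(\bar u_{m,i})\le256K^2+1\le(17K)^2\qquad(i\in[n],\ m\le T),\tag{6}$$
where the variance is taken over fresh Gaussian vectors with the projections fixed.

**Step 3: inputs are admissible.** Whether (6) holds for $m\le t$ is determined before stage $t$. If it does, (5) with a coordinate vector $v$ gives
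$$\Pr(|u_{m,i}|>U)\le4e^{-cC_1^2\ell}$$
in each run of that stage. Also $\Pr(|\xi_{t,i}|>1/8)\le2e^{-U^2/128}$.

Steps 2 and 3 involve $O(nT^2R)$ exceptional events, each of probability at most $4e^{-cC_1\ell}$. Since $nT^2RJ\le CC_1^3\,n(\ell/\theta)^5$, their union has probability at most $\rho/(4J)$ for large $C_1$. Assume from now on that none occurs.

**Step 4: the error among the remaining users is small.** By (6), each row of $\Pi_{T,0}$ has Euclidean norm at most $17K$. As $\mu_i\ge a/n$,
$$\|\Pi_{T,0}\|_{2,\mu}\le17K\sqrt{n/a}<2^T.$$
If $\|P_TEP_T\|_{2,\mu}\ge\theta$, Lemma 5 in $L^2(\mu)$ would give $\|\Pi_{T,0}\|_{2,\mu}\ge(K\theta/2)^T=2^T$. Hence $\|P_TEP_T\|_{2,\mu}<\theta$.

Let $\bar\mu=\sum_{i\notin S_T}\mu_i$, and decompose
$$E=P_TEP_T+(I-P_T)E+P_TE(I-P_T).$$
The norm of $E$ is at most 2 in both $L^\infty$ and $L^1(\mu)$. The three terms therefore have cut norms at most $\theta$, $2\bar\mu$ and $2\bar\mu$. Thus $\|E\|_\square\le\theta+4\bar\mu$.

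**Step 5: each removed user certifies an error.** If $i$ was removed at stage $t$, the selected run satisfies
$$\operatorname{sign}(y_{t,i})(Eu_t)_i\ge1-\tfrac18-U\beta-\delta U\ge\tfrac12.$$
The other rows of $Z$ vanish, so $\langle E,Z\rangle_\mu\ge\bar\mu/(2U)$. Combining this with Step 4 proves the lemma. ∎

### D. Proof of Theorem 1

With probability at least $1-\rho/2$, calibration and all $J$ audits succeed. Apply Lemma 2 to the probability vectors $Q=(\mu_iM_{ik})_{i,k}$, with $M\in\mathcal M$ and $Q^0=(\mu_i\mu_k)_{i,k}$. Their divergence is at most $L$ because $M_{ik}/\mu_k\le n/a$. Since $A\in\mathcal M$, convexity and Lemma 6 give
$$\|A-\hat A\|_\square\le\theta+\frac{8U}J\sum_j\langle A-M^j,Z^j\rangle_\mu\le\theta+16U\sqrt{L/J}\le2\theta.$$

We have $T,R=O(\ell)$ and $J=O(\ell^2\theta^{-4})$, so there are $O(JT^2R)=O(\ell^5\theta^{-4})$ oracle calls. Since $\log(1/\beta)=O(\ell\log(1/\theta))$, each call takes $O(\ell^5\theta^{-4}\log^3(1/\theta))$ rounds. Calibration takes $O(\ell^6\theta^{-5})$ rounds because $\delta\ge c\theta/\ell$. The total is $O(\ell^{10}\theta^{-9})$. ∎

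### E. Proofs of Theorem 2 and Corollary 1

Level III takes $O(\ell\theta^{-5})$ rounds. Assume that its estimates and Theorem 1 succeed, and set
$$\Delta_i=\max_{\omega\in\mathcal G}\big|(\hat A\hat X^\omega-AX^\omega)_i\big|.$$
Each $X^\omega$ equals $X^{-1}$ plus increments between consecutive grid points. The maximum norms of all these increments sum to at most $2/a$. Applying the cut-norm bound to $X^{-1}$ and to each increment gives
$$\|\Delta\|_{1,\mu}\le\theta+2\theta(1+2/a).$$

Fix any $p$, and write $x=h(p)$ and $\hat x=\hat h(p)$. Monotonicity gives $X^{-1}\le x\le X^1$. By the intermediate value theorem, for each $i$ some $\omega\in\mathcal G$ satisfies $|(Ax-AX^\omega)_i|\le\theta/a$. A possibly different $\omega$ satisfies $|x_i-X_i^\omega|\le\theta/a$.

By the Lipschitz bounds on $f_i$, every term in the minimum defining $\hat f_i((Ax)_i,p_i)$ is at least $x_i-\theta-\Delta_i$. The term with the first choice of $\omega$ and with $|t-p_i|\le\theta$ is at most $x_i+C\theta+\Delta_i$. Clipping does not increase the error. The same argument applies to $\hat g_i$, so
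$$|\hat f_i((Ax)_i,p_i)-x_i|\le C\theta+\Delta_i,\qquad|\hat g_i(p_i,x_i)-g_i(p_i,x_i)|\le C\theta.$$

Since $\hat f_i$ is $(1-a)$-Lipschitz in $z$,
$$\|\hat x-x\|_{1,\mu}\le(1-a)\|\hat A\hat x-Ax\|_{1,\mu}+C\theta\le(1-a)\|\hat x-x\|_{1,\mu}+(C+2)\theta.$$
Thus $\|\hat x-x\|_{1,\mu}=O(\theta)$, uniformly in $p$. Finally, $\hat g_i$ is $(1/a)$-Lipschitz and $1/n\le\mu_i/a$. Theorem 2 follows by taking $\theta=c\varepsilon$ with $c$ small.

Theorem 2 implies $\sup_p|\hat\Phi(p)-\Phi(p)|\le(1+4\gamma)\varepsilon$, which gives the first claim of Corollary 1. For the second, take $\rho=1/N$ and $\varepsilon=N^{-1/10}\log(nN)$. The excess cost in any round is at most $1+8\gamma$, so the claim is trivial if $\varepsilon\ge1/2$. Otherwise learning takes $O(\varepsilon N)$ rounds. The subsequent transient and the failure event each contribute $O(1+\gamma)$ to the expected total excess cost. The remaining excess is $O((1+\gamma)\varepsilon)$ per round. ∎

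### F. Proof of Theorem 3

Group the users into pairs. Let $\sigma\in\{\pm1\}^n$ equal $(1,-1)$ or $(-1,1)$ on each pair, uniformly and independently. Take
$$A=\frac1n\Big(\mathbf1\mathbf1^\top+\frac12v\sigma^\top\Big).$$
In settings 1 and 2, let $v=\sigma$. In setting 3, let $v$ be a fixed sign vector that is constant on pairs and sums to zero. In setting 4, let $v=\mathbf1$, so that $A=\mathbf1\mu^\top$ with $\mu=(\mathbf1+\sigma/2)/n$. Each matrix is admissible in its setting. It suffices to bound the gap on average over $\sigma$, and we may fix the policy's random seed.

**Step 1: good recommendations correlate with $\sigma$.** Here $h(p)=Hp$ with $H=\frac3{16}(I-A/2)^{-1}$. Put
$$d=\|p\|_2^2/n,\qquad m=\mathbf1^\top p/n,\qquad o=\sigma^\top p/n,\qquad w=v^\top p/n.$$
Completing the square gives
$$\Psi(p):=256\big(\Phi(p)+\tfrac12\big)=\tfrac1n\|16Hp-4p\|_2^2-16d.$$

- In settings 1 and 2, $16Hp-4p=-p+3m\mathbf1+o\sigma$. Hence $\Psi=-15d+3m^2-o^2$, and $\Psi(\sigma)=-16$.
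- In setting 3, $16Hp-4p=-p+3m\mathbf1+\frac34ov$. Hence $\Psi=-15d+3m^2+\frac9{16}o^2-\frac32ow$. Take $p=v$ on half the pairs, chosen so that $v$ sums to zero there, and $p=\sigma$ elsewhere. This gives $\Psi=-15-\frac{15}{64}$.
- In setting 4, put $b=m+o/2$. Then $16Hp-4p=-p+3b\mathbf1$ and $\Psi=-15d+3b^2+3ob\ge-15-\frac34o^2$. Taking $p=\sigma$ on half the pairs and $p=-1$ elsewhere gives $\Psi=-15-\frac3{16}$.

In all settings, therefore,
$$256\big(\Phi(p)-\Phi^*\big)\ge\tfrac3{16}-\tfrac32|o|.$$
With $o_k=\sigma^\top p^k/n$, it is enough to prove $\mathbb Eo_N^2\le1/256$.

For any stochastic matrix in (4), we have $\|x^k\|_\infty\le3/8$. All click probabilities thus lie in $[5/16,11/16]$. On this interval, the KL divergence between two Bernoulli laws is at most five times the squared difference of their means.

**Step 2: settings 1 and 2.** Compare the system with the one having matrix $\mathbf1\mathbf1^\top/n$ and state $\bar x^k$, under the same inputs. With $\omega_k=\sigma^\top x^k/n$, induction gives
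$$x^{k+1}-\bar x^{k+1}=\tfrac14\omega_k\sigma,\qquad\omega_{k+1}=\tfrac14\omega_k+\tfrac3{16}o_k.$$
In particular, $\sum_{k\le t}\omega_k^2\le\frac1{16}\sum_{k<t}o_k^2$.

Let $b_k=n\mathbb Eo_k^2$, and let $I_t$ be the mutual information between $\sigma$ and the clicks before round $t$. It is at most the average divergence from the comparison system. Round $k+1$ contributes at most $5n\mathbb E\omega_k^2/64$ to this divergence, so the chain rule gives
$$I_t\le\sum_{k<t}b_k.$$

For any fixed $p$, the variable $\sigma^\top p/\sqrt n$ is $\sqrt2$-sub-Gaussian. Hence $\mathbb E\exp((\sigma^\top p)^2/(8n))\le\sqrt2$. The Donsker–Varadhan inequality yields $b_t/8\le I_t+\log\sqrt2$, and therefore
$$b_t\le3+8\sum_{k<t}b_k.$$
It follows that $b_N\le3\cdot9^N$, which settles setting 1. Under open-loop exploration, $b_k\le2$ for $k<N$. Then $b_N\le3+16N$, which settles setting 2.

**Step 3: settings 3 and 4.** Now $v$ does not depend on $\sigma$, so flipping one pair changes $A$ by $2/n$ in the induced maximum norm. Under identical inputs, contraction bounds the change in every opinion by $3/(4n)$. Every click probability changes by at most $3/(8n)$, so the divergence per round is at most $1/n$.

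By the chain rule and Pinsker's inequality, the two laws of the entire adaptive interaction are within total variation distance $\sqrt{N/(2n)}$. For $i,j$ in different pairs, flipping the pair of $i$ reverses the sign of $\sigma_i\sigma_j$. Therefore
$$\big|\mathbb E[\sigma_i\sigma_jp_i^Np_j^N]\big|\le\sqrt{N/(2n)}.$$
Summing over $i,j$ gives
$$\mathbb Eo_N^2\le\frac2n+\sqrt{\frac N{2n}}.$$
This is at most $1/256$ when $n$ is large and $N\le c_0n$ with $c_0$ small. ∎
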